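# NONINTEGRAL LOCAL MINIMA OF THE FEASIBILITY PUMP CAN SURVIVE EVERY SUBEXPONENTIAL LINEAR OR SEMIDEFINITE STRENGTHENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boland, Eberhard, Engineer, and Tsoukalas traced the cycling of the feasibility pump to nonintegral local minima of a penalized objective, and proposed to cut these minima off. We construct explicit programs in $n$ binary variables, whose feasible points are given by Gaussian elimination, on which this takes exponentially many constraints. Every linear or semidefinite strengthening of the relaxation of size at most $2^{cn}$ has exponentially many nonintegral local minima, for every 1-Lipschitz objective and every penalty weight above a constant. The cuts and auxiliary continuous variables are arbitrary. The minima are nearly integral, the pump cycles at each of them for every rounding, and barriers of height $\Omega(n)$ separate them from one another and from the feasible set.

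On a second family we prove that a pump which restarts when its progress stalls needs $2^{\Omega(n)}$ random restarts for almost all $\pm1$ objectives. Here the pump may adaptively add split cuts of small linear rank, and any cuts valid for one fixed semidefinite formulation of size $2^{cn}$. It may flip $cn$ variables between restarts, and its penalty weight must be at least 2 after the first restart. Both exponents are optimal up to a constant factor.

**Key words.** feasibility pump, local minima, cutting planes, extended formulations, semidefinite programming, quantum codes

**AMS subject classifications.** 90C10, 90C22, 90C59, 90C60

**1. Introduction.** Solvers for mixed integer programs rely on heuristics for their first feasible points, and the feasibility pump (FP) [11] is one of the most widely used. It alternates between rounding a point of the linear programming (LP) relaxation and projecting the result back in the $l_1$ norm. When it cycles, it flips a few variables (a minor perturbation) or randomizes many of them (a major restart). The objective FP [1] adds the cost to the projection problem, and [12] improves the rounding by constraint propagation. Geißler et al. [13] interpret the method as an alternating direction scheme. Dey et al. [6] bound the running time of a randomized variant on separable subset-sum problems.

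Boland et al. [4] showed that the FP is a descent method for $g+rI$ over the LP feasible set $F_{LP}$. Here $g$ is the objective, $r$ is a weight, and $I(x)$ is the $l_1$ distance from $x$ to the nearest integral point. They related cycling to nonintegral local minima of this function. They then proposed to remove such minima by cutting planes, and reported far fewer major restarts on the harder test problems. This raises a basic question. Can a moderate number of well-chosen constraints remove the nonintegral local minima, or at least the deep ones?

Lower bounds for extended formulations do not answer this. Small formulations cannot describe certain integer hulls [10, 18] or close certain integrality gaps [17, 21], but the FP needs much less. Consider the stable set problem, where a constant gap requires exponential size [21]. If $x$ satisfies the edge inequalities, the coordinates exceeding $1/2$ form a stable set, and $I$ decreases linearly to zero on the segment from $x$ to it. So $I$ has no nonintegral local minimum even on the weakest relaxation. To obtain a local minimum one needs a nearly integral point in the relaxation, and also a proof that all routes from it to the feasible set are blocked.

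We answer the question in the negative. Our main result, Theorem 4.4, concerns an explicit family in which $I$ has exponentially many wells over $F_{LP}$, each surrounded by a barrier of linear height. Only one well contains feasible points. We prove that no linear or semidefinite strengthening of size $2^{cn}$ removes even one of the others. For 1-Lipschitz $g$ and $r$ above a constant, each of them retains a nearly integral local minimum of $g+rI$ at which the FP cycles. The statement is unconditional, and it does not restrict how the cuts are derived.

Our second result, Theorem 5.1, treats cuts and restarts together on a different family. It gives an exponential lower bound on the number of major restarts for pumps that restart when progress stalls. The cuts are chosen adaptively, but they must come from a wide prescribed class. The minor perturbations are limited, and $r\ge2$ after the first restart. To our knowledge these are the first lower bounds for the FP that hold over all small formulations.

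The construction joins two lines of work. From good quantum codes [19] we take two expansion properties. One of them clusters approximate codewords [2], and we use it to build the barriers. The other hides the feasible well from sum-of-squares proofs [7, 15]. To pass from sum-of-squares proofs to arbitrary formulations we use the noise method of Kothari and Lin [17], for which Pelleriti and Pokutta [21] obtained a linear exponent.

The closest earlier result is the bound in [21] for shifted Hamming distance matrices. It already forces small formulations of certain codes to contain nearly integral points that are far from feasible. It gives no barriers or local minima. Its hypothesis of bounded independence also fails for our main family, because of the short parity checks that create the barriers.

Section 2 fixes the algorithm and the class of formulations. Section 3 identifies points that every small formulation must approach. The local minima are constructed in section 4, and cuts and restarts are treated in section 5. Section 6 lists open questions, and one analytic estimate is proved in Appendix A.

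**2. FP, formulations, and parity constraints.** Let $F\subseteq\{0,1\}^n$ be the feasible set. Distances between vectors are in the $l_1$ norm $\|\cdot\|$, and $|f|$ denotes Hamming weight. For $x\in[0,1]^n$ we have $I(x)=\sum_i\min\{x_i,1-x_i\}$. A *rounding* of $x$ is any $y\in\{0,1\}^n$ with $\|x-y\|=I(x)$.

Let $K\subseteq[0,1]^n$ be compact and convex. Following [4], the FP on $K$ starts at a minimizer $x^0$ of $g$ over $K$ and iterates

$$
x^{k+1}\in\arg\min\{g(x)+r_{k+1}\|x-y^k\| \;:\; x\in K\}. \tag{2.1}
$$

Here $y^k$ is a rounding of $x^k$ in which a minor perturbation has flipped $t_k\ge0$ coordinates. Ties are broken arbitrarily. We allow $r=\infty$, meaning that $g$ is dropped, which is the method of [11]. As in [4], the FP *cycles at $x$ for the rounding $y$* if $x$ minimizes $g+r\|\cdot-y\|$ over $K$.

We scale objectives to be 1-Lipschitz. On the cube, the linear objectives with $\pm1$ coefficients are, up to constants, the functions $g_v(x):=\|x-v\|$ with $v\in\{0,1\}^n$.

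We say that $K$ has *size at most $N$* if it is an affine image of an affine section of the cone of $N\times N$ positive semidefinite matrices. This covers every bounded set described by $N$ linear inequalities, or by a linear matrix inequality of order $N$, together with any number of equations and auxiliary continuous variables. A *strengthening* of $F_{LP}$ is a compact convex $K$ with $F\subseteq K\subseteq F_{LP}$.

The strengthening $\operatorname{conv}F$ has size at most $2^n$. On it, every vertex solution of (2.1) with linear $g$ is feasible. So size $2^{\Omega(n)}$ is the most that a lower bound can reach.

Our feasible sets are defined by parity checks $u^Tx=0$ over $\mathbf F_2$. Given a list of checks, we take $F_{LP}$ to be the intersection of the polytopes

$$
P(u):=\operatorname{conv}\{x\in\{0,1\}^n: u^Tx=0\},
$$

as in [9]. Each $P(u)$ is described by a unit flow in a network with $O(n)$ arcs whose nodes record the running parity. Thus $O(n)$ checks give a mixed binary linear program with $n$ binary variables and $O(n^2)$ continuous variables and constraints. If a binary point $y$ violates the check $u$, then

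$$
\sum_{i:\,u_i=1}|x_i-y_i|\ge1\qquad\text{for all }x\in P(u). \tag{2.2}
$$

Indeed, the left side is affine on the cube and is at least 1 at the vertices of $P(u)$.

**3. General properties of small formulations.** Give $\{\pm1\}^m$ the uniform measure and let $\chi_S(a)=\prod_{i\in S}a_i$. The noise operator $T_t$ is defined by $T_t\chi_S=e^{-t|S|}\chi_S$. It averages a function over independent sign changes, each of probability $(1-e^{-t})/2$. For matrix-valued functions we write $\langle G,Q\rangle=\mathbf E\operatorname{tr}(G^TQ)$, and $\|G\|_p$ is the $L_p$ norm of the Frobenius norm.

**Proposition 3.1.** *For each $\tau\in(0,1]$ there are $c_0,C_0>0$ with the following property. For all $m,N,d$ and every $N\times N$ symmetric matrix-valued function $Q$ on $\{\pm1\}^m$ with $0\preceq Q\preceq\mathrm{Id}$, there is a matrix polynomial $P$ of degree at most $d$ such that*

$$
\|T_\tau Q-PP^T\|_2\le C_0Ne^{-c_0d}.
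$$

Estimates of this kind are due to [17, Lemma 3.3] and, with an exponent linear in $d$, to [21]. We claim no novelty for this one. Appendix A proves it in the form we need.

Now let $S_1,\dots,S_n\subseteq\{1,\dots,m\}$ have at most $w$ elements each, and let $\sigma_i\in\{\pm1\}$. Define $y(a)\in\{0,1\}^n$ by $1-2y_i(a)=\sigma_i\chi_{S_i}(a)$.

For $2d\ge w$, we say that $F$ *imitates $y$ to degree $d$* if some finite probability space carries a random point $x(\omega)\in F$ and functions $\psi_S(\omega)\in[-1,1]$, $|S|\le2d$, that satisfy the following.

*Condition 1:* $\psi_\emptyset=1$, and $\mathbf E\,\psi_S\psi_T=0$ for $S\ne T$.

*Condition 2:* For each $\omega$, the matrix $(\psi_{S\triangle T}(\omega))_{|S|,|T|\le d}$ is positive semidefinite.

*Condition 3:* $1-2x_i(\omega)=\sigma_i\psi_{S_i}(\omega)$ for all $i$ and $\omega$.

The points $y(a)$ may be far from $F$. A small formulation must nevertheless come close to nearly all of them.

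**Proposition 3.2.** *For all $\varepsilon\in(0,1)$ and $w\ge1$ there is $c>0$ such that the following holds for all large $d$. If $F$ imitates $y$ to degree $d$ and $K\supseteq F$ has size $N\le e^{cd}$, then*

$$
\Pr_a\{\operatorname{dist}(y(a),K)>\varepsilon n\}\le e^{-cd}.
$$

*Proof.* Put $\tau=\varepsilon/w$ and $\theta=\varepsilon/4$. With the constants of Proposition 3.1, put $c=c_0/8$ and $M=e^{5cd}$.

Write $K=\Pi(\{Z\in\mathcal L:Z\succeq0\})$ with $\Pi$ and $\mathcal L$ affine. Choose a lift $Z(\omega)$ of each $x(\omega)$. We restrict the cone to matrices whose range lies in that of $\mathbf EZ$, and apply a congruence. This lets us assume $\mathbf EZ=\mathrm{Id}$, and in particular $\mathrm{Id}\in\mathcal L$. Let $\zeta$ be the indicator of the event $\operatorname{tr}Z\le M$. Then $\Pr\{\zeta=0\}\le N/M$.

For a scalar or matrix-valued function $f(\omega)$, define

$$
Uf:=\sum_{|S|\le2d}\mathbf E[f\psi_S]\,\chi_S .
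$$

Bessel's inequality gives $\|Uf\|_2\le\|f\|_2$. Put $u_i=1-2x_i(\omega)$ and $s_i=1-2y_i(a)$. Conditions 1 and 3 give $U1=1$ and $Uu_i=s_i$.

Let $G=U(\zeta Z)$, so that $\|G\|_2\le M$. If $P=\sum_{|S|\le d}P_S\chi_S$, then

$$
\langle G,PP^T\rangle=\mathbf E\Big[\zeta\sum_{S,T}\psi_{S\triangle T}\operatorname{tr}(P_T^TZP_S)\Big]\ge0,
$$

because the inner sum is the inner product of two positive semidefinite matrices.

Let $Q(a)$ be the projector onto the negative eigenspace of $T_\tau G(a)$, and let $\nu(a)$ be the absolute sum of its negative eigenvalues. Proposition 3.1 gives

$$
\mathbf E\nu=-\langle G,T_\tau Q\rangle\le C_0MNe^{-c_0d}\le C_0e^{-2cd}.
$$

Next let $W=T_\tau U\zeta$ and $V_i=T_\tau U(\zeta u_i)$. Both $W-1$ and $V_i-e^{-\tau|S_i|}s_i$ have $L_2$ norm at most $\sqrt{N/M}\le e^{-2cd}$. By Markov's inequality, for large $d$ all but a fraction $e^{-cd}$ of the points $a$ satisfy

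$$
\nu+|W-1|+\frac1n\sum_i|V_i-e^{-\tau|S_i|}s_i|\le\theta .
$$

Fix such an $a$ and set

$$
Z^*=\frac{T_\tau G(a)+\theta\,\mathrm{Id}}{W(a)+\theta}.
$$

This matrix is positive semidefinite. Since $T_\tau G(a)$ is a linear combination of the $Z(\omega)$ whose coefficients sum to $W(a)$, it also lies in $\mathcal L$. Hence $z=\Pi(Z^*)\in K$, and

$$
1-2z_i=\frac{V_i+\theta\,\mathbf Eu_i}{W+\theta}.
$$

As $1\le W+\theta\le1+2\theta$, we obtain

$$
2|z_i-y_i(a)|\le|V_i-s_i|+3\theta\le|V_i-e^{-\tau|S_i|}s_i|+\tau w+3\theta .
$$

Summing over $i$ gives $2\|z-y(a)\|\le(4\theta+\tau w)n=2\varepsilon n$. □

**4. Cycling on every small strengthening.** We need infeasible points that $F$ imitates and that $F_{LP}$ separates from $F$ by a barrier. They come from the quantum Tanner codes of Leverrier and Zémor. Sparsity and dimension in the next statement are from [19]. The expansion is from Hopkins and Lin [15, Definition 1.2 and Theorem 1.3]; see also [2, Property 1 and section 3].

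**Theorem 4.1** ([15, 19]). *There are constants $w,\kappa,\rho_1,\rho_2>0$ and, for infinitely many $n$, explicit matrices $\Gamma\in\mathbf F_2^{n\times m}$ and $H\in\mathbf F_2^{m'\times n}$ with the following properties. All rows and columns have weight at most $w$, $H\Gamma=0$, and $\dim\ker H-\dim\operatorname{im}\Gamma\ge\kappa n$. Every $f\in\mathbf F_2^n$ with $|f|\le\rho_1n$ satisfies*

$$
|Hf|\ge\rho_2\operatorname{dist}(f,\operatorname{im}\Gamma), \tag{4.1}
$$

$$
|\Gamma^Tf|\ge\rho_2\operatorname{dist}(f,\operatorname{im}H^T). \tag{4.2}
$$

Throughout this section $F:=\operatorname{im}\Gamma$. We define $F_{LP}$ as in section 2, using as checks the nonzero rows of $H$ and a basis of $F^\perp$. The binary points of $F_{LP}$ are then exactly those of $F$. By a *coset* we mean a coset of $F$ in $\ker H$. There are at least $2^{\kappa n}$ of them. Put

$$
\delta=\frac{\rho_1}4,\qquad\lambda=\frac{\rho_2}{\rho_2+w},\qquad\beta=\lambda\delta .
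$$

The first expansion property surrounds every coset with a barrier.

**Lemma 4.2.** *Distinct cosets are at distance more than $4\delta n$. If $C$ is a coset, $x\in F_{LP}$, and $\operatorname{dist}(x,C)\le2\delta n$, then*

$$
I(x)\ge\lambda\operatorname{dist}(x,C). \tag{4.3}
$$

*Proof.* By (4.1), a vector of $\ker H$ of weight at most $4\delta n$ lies in $F$. This proves the first claim.

Let $y$ be a rounding of $x$. As $I(x)\le\operatorname{dist}(x,C)$, we have $\operatorname{dist}(y,C)\le\rho_1n$. Choose $v\in C$ nearest to $y$ and let $f=y+v$ over $\mathbf F_2$. Then $Hf=Hy$ and $|f|=\operatorname{dist}(f,F)=\operatorname{dist}(y,C)$.

Summing (2.2) over the rows of $H$ violated by $y$ gives $|Hy|\le wI(x)$. By (4.1), $\operatorname{dist}(y,C)\le(w/\rho_2)I(x)$. Hence $\operatorname{dist}(x,C)\le(1+w/\rho_2)I(x)$. □

The second expansion property makes $F$ imitate every coset. The signs $e_S$ below are the pseudomoments of Grigoriev [14] and Schoenebeck [22], which were brought to this setting in [7, 15].

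**Lemma 4.3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for large $n$. If $K\supseteq F$ has size at most $2^{cn}$ and $C$ is any coset, then all but a fraction $2^{-cn}$ of the points of $C$ are within distance $\varepsilon n$ of $K$.*

*Proof.* Identify $\mathbf F_2^m$ with $\{\pm1\}^m$, and identify subsets of $\{1,\dots,m\}$ with their indicator vectors. Write $C=h+F$ and $y(a)=h+\Gamma a$. Then $y(a)$ is uniform on $C$. It has the form required in section 3, with $S_i$ the $i$th row of $\Gamma$ and $\sigma_i=(-1)^{h_i}$. By Proposition 3.2 it suffices to show that $F$ imitates $y$ to degree $d=\lfloor\rho_1\rho_2n/4\rfloor$.

Call $S$ *derivable* if $|S|\le2d$ and $S=\Gamma^Tf$ for some $f$ with $|f|\le\rho_1n$. In that case set $e_S=(-1)^{h^Tf}$, and otherwise set $e_S=0$.

Adding an element of $\operatorname{im}H^T$ to $f$ changes neither $\Gamma^Tf$ nor $h^Tf$. By (4.2) we can therefore reduce $f$ to weight at most $2d/\rho_2\le\rho_1n/2$. The sum of two reduced vectors for the same $S$ lies in $\operatorname{im}H^T$, again by (4.2). So $e_S$ is well defined. Adding reduced vectors also shows that if $S$ and $T$ are derivable and $|S\triangle T|\le2d$, then $S\triangle T$ is derivable and $e_{S\triangle T}=e_Se_T$.

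It follows that derivability of $S\triangle T$ is an equivalence relation on the sets of size at most $d$. Within a class with representative $S_*$ we have $e_{S\triangle T}=e_{S\triangle S_*}e_{T\triangle S_*}$. Thus $(e_{S\triangle T})$ is block diagonal with positive semidefinite blocks.

Take $\omega$ uniform in $\mathbf F_2^m$, and let $x(\omega)=\Gamma\omega$ and $\psi_S(\omega)=e_S\chi_S(\omega)$. Condition 1 is clear. Condition 2 holds because its matrix is $(e_{S\triangle T})$ conjugated by a diagonal sign matrix. Each $S_i$ is derivable from the $i$th unit vector, so $e_{S_i}=\sigma_i$, which gives Condition 3. □

We can now prove the main result.

**Theorem 4.4.** *For every $\varepsilon\in(0,\beta/8]$ there is $c>0$ such that the following hold for all large $n$ in the family and every strengthening $K$ of $F_{LP}$ of size at most $2^{cn}$.*

1. *Let $g$ be 1-Lipschitz and let $1/\varepsilon\le r<\infty$. Then $g+rI$ has at least $2^{\kappa n}-1$ nonintegral local minima $x_C$ over $K$, one for each coset $C\ne F$. Each satisfies $I(x_C)\le2\varepsilon n$, and the FP cycles at $x_C$ for every rounding. Every continuous path in $F_{LP}$ from $x_C$ to another of these minima, or to $F$, contains a point with $I\ge\beta n$.*

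2. *For all but a fraction $2^{-cn}$ of the points $v\in\ker H$, the FP on $K$ with objective $g_v$ never comes within distance $\beta n$ of $F$. This holds for every nondecreasing sequence of weights in $[0,\infty]$ and all minor perturbations with $\sum_kt_k\le\varepsilon n$.*

*Proof.* We use the inequalities $2\varepsilon/\lambda\le\delta/4$ and $5\varepsilon\le5\delta/8$.

For part 1, fix a coset $C\ne F$ and consider the well

$$
W_C=\{x\in K:\operatorname{dist}(x,C)\le\delta n\}.
$$

It is compact, and by Lemma 4.3 it contains a point $z$ with $I(z)\le\varepsilon n$. Let $x_C$ minimize $g+rI$ over $W_C$. On the cube, $g$ varies by at most $n\le r\varepsilon n$. Comparison with $z$ therefore gives $I(x_C)\le2\varepsilon n$, and (4.3) gives $\operatorname{dist}(x_C,C)\le\delta n/4$. So $W_C$ contains a neighborhood of $x_C$ in $K$, and $x_C$ is a local minimum over $K$.

By Lemma 4.2 the points $x_C$ are distinct and lie outside $F$. As all binary points of $K$ are in $F$, they are nonintegral. A path from $x_C$ to another such minimum or to $F$ passes through a point at distance exactly $\delta n$ from $C$. There (4.3) gives $I\ge\beta n$.

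Now let $y$ be any rounding of $x_C$, and let $x'$ minimize $g+r\|\cdot-y\|$ over $K$. Comparison with $x_C$ gives $\|x'-y\|\le3\varepsilon n$. Hence $\|x'-x_C\|\le5\varepsilon n$ and $x'\in W_C$. Consequently

$$
g(x')+r\|x'-y\|\ge g(x')+rI(x')\ge g(x_C)+rI(x_C)=g(x_C)+r\|x_C-y\|,
$$

so the FP cycles at $x_C$.

For part 2, apply Lemma 4.3 to each coset and decrease $c$. All but a fraction $2^{-cn}$ of the points $v\in\ker H$ then lie in a coset $C\ne F$ and satisfy $\operatorname{dist}(v,K)\le\varepsilon n$. Fix such a $v$. Put $\alpha_0=1$ and $\alpha_k=1/(1+r_k)$ for $k\ge1$, and let

$$
\Phi_k=\alpha_k\,g_v(x^k)+(1-\alpha_k)I(x^k).
$$

We have $\Phi_0\le\varepsilon n$. Since $g_v\ge I$ and $\alpha_k$ is nonincreasing,

$$
\begin{aligned}
\Phi_{k+1}&\le\alpha_{k+1}\|x^{k+1}-v\|+(1-\alpha_{k+1})\|x^{k+1}-y^k\|\\
&\le\alpha_{k+1}\,g_v(x^k)+(1-\alpha_{k+1})(I(x^k)+t_k)\;\le\;\Phi_k+t_k .
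\end{aligned}
$$

All these quantities are thus at most $2\varepsilon n$. In particular $I(x^k)\le2\varepsilon n$ and $\|y^k-x^k\|\le3\varepsilon n$, and $x^{k+1}$ is within $2\varepsilon n$ of $v$ or of $y^k$.

We claim that $\operatorname{dist}(x^k,C)\le\delta n/4$ for all $k$. This holds for $k=0$. If it holds for $k$, then $\operatorname{dist}(x^{k+1},C)\le\delta n/4+5\varepsilon n\le\delta n$, and (4.3) improves this to $\delta n/4$. So all $x^k$, their roundings, and all $y^k$ stay within $\delta n$ of $C$. They are more than $3\delta n\ge\beta n$ away from $F$. □

*Remark* 4.5. In part 1 the strengthening may depend on $g$, on $r$, and on the history of a run. The result therefore applies at every stage of the cutting plane algorithm of [4], as long as the number of cuts is at most $2^{cn}-O(n^2)$. Cuts may displace the minima, but every well keeps one. A search over alternative roundings, as suggested in [4, section 8], finds no descent at these points. The choice $g=0$ covers the original FP.

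*Remark* 4.6. The concave penalties discussed in [4, Remark 5.7] behave in the same way. Let $p$ be continuous, concave, and strictly increasing with $p(0)=0$, and put $I_p(x)=\sum_ip(\min\{x_i,1-x_i\})$. Concavity gives

$$
2p(1/2)\,I\le I_p\le n\,p(I/n).
$$

Choose $\varepsilon$ with $p(\varepsilon)<2\beta p(1/2)$. A minimizer of $I_p$ over $W_C$ then has $I<\beta n$, so its distance from $C$ is less than $\delta n$. For $C\ne F$ it is a nonintegral local minimum of $I_p$ over $K$.

**5. Combining cutting planes with major restarts.** A major restart can jump over a barrier, so Theorem 4.4 does not bound the running time of a pump with restarts. For that we use a second family. Its feature is that restarts land close to the formulation and far from $F$, so the projections are too short to make progress.

A run is divided into *phases*. The first begins as in section 2, and each later one begins at a point $y^0$ produced by a restart. Within a phase we iterate (2.1), with $K$ replaced by a compact set $K_k$ in the computation of $x^k$. Write $\Delta_k=\|x^{k+1}-y^k\|$.

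Fix $\eta\in(0,1/2)$, an integer $R\ge2$, a constant $c>0$, and a convex set $K^*$ with $F\subseteq K^*\subseteq[0,1]^n$. We call the algorithm *admissible* if it obeys the following rules.

*Cuts:* $K^*\cap[c,1-c]^n\subseteq K_k\subseteq[0,1]^n$ at all times.

*Restarts:* Given the past, a restart flips the coordinates of the current binary point independently, each with a probability in $[\eta,1-\eta]$.

*Perturbations:* At most $cn$ coordinates are flipped by minor perturbations in each phase.

*Weights:* All weights are nonnegative, and after the first phase they are at least 2.

*Stalling:* If $k\ge R$ and $\Delta_k>(1-1/R)\max\{\Delta_{k-1},\dots,\Delta_{k-R}\}$, then iteration $k$ is the last of its phase.

Subject to these rules, all choices may depend on the whole history, and a phase may end at any time. The restart of [11] flips with probabilities in $[0.2,0.7]$. The stalling rule holds whenever a restart is forced every $R$ iterations, and it also permits long phases that make steady progress.

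To define the family, take explicit linear codes $D\subseteq\mathbf F_2^q$ of dimension at least $\delta_0q$ and minimum distance greater than $\delta_0q$, where $\delta_0>0$ is constant [16]. Choose an integer $L\ge2$ with $(1-2\eta)^{L\delta_0/2}\le1/4$. Divide $n=Lq$ variables into $q$ blocks of length $L$, and let $\operatorname{par}(x)\in\mathbf F_2^q$ list the parities of the blocks. Set

$$
F=\{x\in\{0,1\}^n:\operatorname{par}(x)\in D^\perp\}.
$$

A basis of $D$ gives at most $q$ checks, each of weight at least $\delta_0n$, and these define $F_{LP}$.

**Theorem 5.1.** *For all $\eta$ and $R$ there is $c>0$ such that the following hold for all large $n$ in this family, every $K^*$ of size at most $2^{cn}$, and every admissible algorithm.*

1. *If $g$ is 1-Lipschitz, then, given any past, a phase that begins with a restart finds a point of $F$ with probability at most $2^{-cn}$.*

2. *For all but a fraction $2^{-cn}$ of the points $v\in\{0,1\}^n$, the first phase with objective $g_v$ finds no point of $F$.*

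*For these objectives, the probability of finding a feasible point within $T$ restarts is therefore at most $T2^{-cn}$.*

*Proof.* Let $\gamma\in(0,1/2)$ have binary entropy $\delta_0/4$, and put $\varepsilon=\gamma/(63R^27^RL)$. Call a binary point $\bar y$ *typical* if $\operatorname{dist}(\bar y,F)>\gamma q$ and $\operatorname{dist}(\bar y,K^*)\le\varepsilon n/2$. We first show that, for small enough $c\le\varepsilon/2$, a restart from any point produces a typical point with probability at least $1-2^{-cn}$.

A flip of probability $p_i$ can be simulated as follows. With probability $2\eta$, replace the coordinate by a uniform bit. Otherwise flip it with probability $(p_i-\eta)/(1-2\eta)$. Call a block *stale* if none of its coordinates is replaced. The probability of more than $\delta_0q/2$ stale blocks is at most

$$
2^q(1-2\eta)^{L\delta_0q/2}\le2^{-q}.
$$

Suppose that there are at most $\delta_0q/2$ stale blocks. Let $E$ consist of the first replaced coordinate of each other block. Condition on the set of replaced coordinates and on all bits outside $E$. The result $\bar y$ of the restart is then uniform on a face of the cube with free coordinates $E$.

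The vector $\operatorname{par}(\bar y)$ is uniform on at least $2^{(1-\delta_0/2)q}$ values. At most $2^{(1-\delta_0+\delta_0/4)q}$ vectors lie within $\gamma q$ of $D^\perp$. So $\operatorname{dist}(\bar y,F)\le\gamma q$ has probability at most $2^{-\delta_0q/4}$.

A uniform word of $D^\perp$ is uniform on any set of at most $\delta_0q$ coordinates. Hence $F$ meets the face. If $x(\omega)$ is uniform on the intersection and $d=\lfloor\delta_0q/8\rfloor$, then any $4d$ of its coordinates in $E$ are jointly uniform. Put $\psi_S=\prod_{i\in S}(1-2x_i)$ for $S\subseteq E$ with $|S|\le2d$. Take $S_i=\{i\}$ and $\sigma_i=1$ for $i\in E$. For the other coordinates take $S_i=\emptyset$ and $\sigma_i=1-2\bar y_i$. Conditions 1 to 3 hold, so Proposition 3.2 shows that $\operatorname{dist}(\bar y,K^*)>\varepsilon n/2$ has exponentially small probability. This proves the claim. Taking all $p_i=1/2$ shows that it also holds for a uniform point $v$.

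It remains to show that a phase fails if its center $\bar y$ is typical, where $\bar y=v$ for the first phase and $\bar y=y^0$ for a later one. The center of the cube is the average of $F$ and so lies in $K^*$. Take a point of $K^*$ within $\varepsilon n/2$ of $\bar y$, and move it a fraction $\varepsilon$ of the way to the center of the cube. This gives a point $z\in K^*\cap[c,1-c]^n$ with $\|z-\bar y\|\le\varepsilon n$. It belongs to every $K_k$.

Put $f_k=\|y^k-\bar y\|+2\varepsilon n$. In the first phase $\|x^0-v\|\le\varepsilon n$, so in either case $f_0\le5\varepsilon n$. We compare $x^{k+1}$ with $z$ in (2.1). In a later phase, with $r=r_{k+1}\ge2$, the Lipschitz property gives

$$
\Delta_k\le\frac{r+1}{r-1}\|z-y^k\|\le3f_k .
$$

In the first phase, with $\alpha=1/(1+r_{k+1})$,

$$
\Delta_k-\alpha\|y^k-v\|\le\alpha\|x^{k+1}-v\|+(1-\alpha)\Delta_k\le\varepsilon n+(1-\alpha)\|y^k-v\|,
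$$

so again $\Delta_k\le3f_k$. A rounding of $x^{k+1}$ is within $2\Delta_k$ of $y^k$. Therefore

$$
f_{k+1}\le f_k+2\Delta_k+t_{k+1}. \tag{5.1}
$$

Both comparisons in fact give $\Delta_k\le3(f_k-\varepsilon n)$. As $t_{k+1}\le\varepsilon n$, the right side of (5.1) is at most $7f_k$.

For $k<R$ we obtain $\Delta_k\le M:=3\cdot7^R\varepsilon n$. By the stalling rule and induction, every iteration other than the last satisfies $\Delta_k\le(1-1/R)^{\lfloor k/R\rfloor}M$. These $\Delta_k$ sum to at most $R^2M$. By (5.1), every iteration starts with

$$
f_k\le6\varepsilon n+2R^2M\le3R^2M .
$$

All points produced in the phase, including those of its last iteration, are thus within $21R^2M=\gamma q$ of $\bar y$. None of them is in $F$. □

A restart hits a given feasible point with probability at least $\eta^n$, so the exponent is optimal up to a constant factor.

The rule on cuts admits every inequality valid for $K^*$, and also every inequality valid for the box $[c,1-c]^n$. The second class contains the split cuts up to a linear rank, and with them the Gomory mixed integer cuts and lift-and-project cuts of that rank. The argument is the half-integral one of Cornuéjols and Li [5].

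**Proposition 5.2.** *For every $c\in(0,1/2)$ there is $c'>0$ such that, for large $n$, the box $[c,1-c]^n$ lies in the projection of the $\lfloor c'n\rfloor$th split closure of the flow formulation of $F_{LP}$.*

*Proof.* Let $x\in\{0,\frac12,1\}^n$ have at least two entries $\frac12$ in each check. Lift it by averaging, for each check, the path flows of the completions of $x$ that satisfy the check. We claim that if each check contains at least $\ell+2$ such entries, then the lift lies in the $\ell$th split closure.

This holds for $\ell=0$. For $\ell\ge1$, suppose that $\pi_0<\pi^Tx<\pi_0+1$ with $\pi,\pi_0$ integral. Then $\pi^Tx=\pi_0+\frac12$, and some $i$ has $x_i=\frac12$ and $\pi_i\ne0$. Setting $x_i$ to 0 or 1 gives two points that satisfy the disjunction. Their lifts lie in the previous closure and average to the lift of $x$. The claim follows by induction.

Let $b=\lceil1/(2c)\rceil$. By Chernoff's bound, some partition of the coordinates into $b$ classes meets every check in at least $\delta_0n/(2b)$ coordinates of each class. The box $[\frac1{2b},1-\frac1{2b}]^n$ contains $[c,1-c]^n$. Each of its vertices is the average of the $b$ points obtained from a binary point by setting one class to $\frac12$. So $c'=\delta_0/(3b)$ suffices. □

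The next example shows that the inclusion $K\subseteq F_{LP}$ cannot be dropped from Theorem 4.4, and that the stalling rule cannot be dropped from Theorem 5.1. Without them, a formulation can steer the pump slowly to a known solution.

*Example* 5.3. In either family $0\in F$, and by (2.2) every infeasible binary point is at distance at least 1 from $F_{LP}$. Put $\mu=1/(10n)$ and $b_j=3\mu(n+1-j)/(n-1)$. Let $G_j$ be the box given by

$$
x_i=b_j\ \ (i<j),\qquad x_j=\tfrac12-\mu,\qquad b_j\le x_i\le1-b_j\ \ (i>j).
$$

The polytope $K=\operatorname{conv}(F_{LP}\cup G_1\cup\dots\cup G_n)$ has polynomial size [3], and its binary points are those of $F$.

Let $y$ be infeasible, with its first 1 in position $j$. Its distance from $G_j$ is $\frac12+\mu+(n-1)b_j<1$. Its distance from $G_i$ is larger by at least $\mu$ when $i<j$, and exceeds 1 when $i>j$. Since $\|\cdot-y\|$ is affine on the cube, the projection of $y$ onto $K$ lies in $G_j$. Rounding it changes $y_j$ to 0 and nothing else. So the original FP on $K$ finds a feasible point within $n$ iterations from every start.

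**6. Further directions.** Cutting planes can move the FP off a particular point. On the programs of section 4, however, subexponentially many of them cannot remove any of the wells in which it cycles. An explanation of the gains observed in [4] must therefore use the structure of the test problems, or the fact that the cuts are fitted to the current iterate. Our constants are very small, and the results make no prediction at the sizes found in test libraries.

Several questions remain. Example 5.3 enlarges the relaxation, and we do not know whether some family defeats the FP with restarts on all small strengthenings without a stalling rule. Theorem 5.1 does not cover split cuts of unrestricted rank. Neither theorem covers the propagation-based rounding of [12]. Finally, the stable set example shows that a landscape without nonintegral local minima can be exponentially cheaper than a small integrality gap. It would be useful to know which other problem classes share this property.

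**Appendix A. Proof of Proposition 3.1.** The splitting of a noisy square by local degree is taken from [17, section 3.1]. The plan of following it with a correction is that of [17, 21].

*Notation.* A *factor* of a positive semidefinite function $A$ is a function $B$ with $BB^T=A$. The rows of $B$ may lie in a real Hilbert space, since they span only finitely many dimensions. Let $\partial_J\chi_S=\chi_{S\setminus J}$ if $J\subseteq S$, and $\partial_J\chi_S=0$ otherwise. Put

$$
L_{t,J}=(1-e^{-2t})^{|J|/2}\,T_t\partial_J .
$$

Let $b$ be the noisy copy of $a$ that defines $T_t$. The products $\prod_{i\in J}(b_i-e^{-t}a_i)/\sqrt{1-e^{-2t}}$ form an orthonormal basis for the law of $b$. The coefficients of $B(b)$ in this basis are $L_{t,J}B(a)$. Hence

$$
T_t(BB^T)=\sum_J(L_{t,J}B)(L_{t,J}B)^T. \tag{A.1}
$$

Let $[B]_t^\nu$ denote the part of this sum with $|J|>\nu$. In particular, $[B]_t^0(a)$ is the covariance of $B(b)$.

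The product $L_{t',J'}L_{t,J}$ vanishes unless $J$ and $J'$ are disjoint. In that case it equals $q^{|J|/2}(1-q)^{|J'|/2}L_{t+t',J\cup J'}$, where

$$
q=\frac{1-e^{-2t}}{1-e^{-2(t+t')}}\ge\frac t{t+t'} .
$$

So for any set $\mathcal E$ of pairs of integers,

$$
\begin{aligned}
&\sum_{(|J|,|J'|)\in\mathcal E}(L_{t',J'}L_{t,J}B)(L_{t',J'}L_{t,J}B)^T\\
&\qquad=\sum_V\Pr\{(X_V,|V|-X_V)\in\mathcal E\}\,(L_{t+t',V}B)(L_{t+t',V}B)^T,
\end{aligned}\tag{A.2}
$$

where $X_V$ is binomial with parameters $|V|$ and $q$.

*Parameters.* Let $s=\tau/6$ and let $k=2^\ell$, to be chosen at the end. Put $A_0=e^{-k}\mathrm{Id}+(1-e^{-k})Q$ and $A_u=T_uA_0$. Then $e^{-k}\mathrm{Id}\preceq A_u\preceq\mathrm{Id}$. For $0\le j\le\ell$ let $\xi_j=2^{(j-\ell)/3}$ and $t_j=s\xi_j$, and define

$$
\theta_0=\frac{24k}s,\quad\theta_j=(1+\tfrac32\xi_j)\theta_{j-1},\quad\nu_j=\theta_jt_j,\quad u_0=s,\quad u_{j+1}=u_j+t_j .
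$$

Since $\sum_j\xi_j<5$, we have $u_{\ell+1}\le\tau$ and $\nu_\ell\le24e^8k$. We prove by induction that $A_{u_j}$ has a factor $B_j$ with

$$
[B_j]_{t_j}^{\nu_j}\preceq\epsilon_jA_{u_{j+1}},\qquad\epsilon_j:=\tfrac14\exp(-2^j). \tag{A.3}
$$

*The case $j=0$.* Let $\phi(x)=x\log x$. For $X\succ0$ write $R_X=(X+\lambda\,\mathrm{Id})^{-1}$. We have

$$
X=\int_0^\infty(\mathrm{Id}-\lambda R_X)^2\,d\lambda,\qquad
\phi(X)=\int_0^\infty\Big(\frac X{1+\lambda}-\mathrm{Id}+\lambda R_X\Big)d\lambda .
$$

The first identity defines a factor $\mathcal B(X)=(\mathrm{Id}-\lambda R_X)_{\lambda>0}$. Let $X$ be random with mean $Y$, and put $Z=X-Y$. The resolvent identities and $\lambda R_X^2\preceq R_X$ give

$$
\lambda^2\,\mathbf E(R_X-R_Y)^2=\lambda^2R_Y\mathbf E[ZR_X^2Z]R_Y\preceq\lambda R_Y\mathbf E[ZR_XZ]R_Y=\lambda(\mathbf ER_X-R_Y).
$$

The covariance of $\mathcal B(X)$ is at most its second moment about $\mathcal B(Y)$. On integrating over $\lambda$, we find that it is at most $\mathbf E\phi(X)-\phi(Y)$.

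Let $h=1/\theta_0$, so that $h/t_0=1/\nu_0<1$. For $0\le i<24k$ let $B^{(i)}=\mathcal B(A_{ih})$. The covariance bound reads

$$
[B^{(i)}]_h^0\preceq T_h\phi(A_{ih})-\phi(A_{(i+1)h}).
$$

Apply (A.2) with $(t,t')=(h,t_0-h)$ and the event $X_V\ge1$. When $|V|>\nu_0$, this event has probability at least $1-1/e>1/2$. Hence

$$
[B^{(i)}]_{t_0}^{\nu_0}\preceq2\,T_{t_0-h}[B^{(i)}]_h^0 .
$$

The operator $T_{s-ih}$ is a convex combination of sign changes, and the operation $[\,\cdot\,]_t^\nu$ commutes with sign changes. Place side by side the sign-changed copies of $B^{(i)}$, each scaled by the square root of its weight. This gives a factor of $A_s$. Let $B_0$ consist of these $24k$ factors side by side, scaled by $(24k)^{-1/2}$. The resulting sum telescopes:

$$
[B_0]_{t_0}^{\nu_0}=\frac1{24k}\sum_iT_{s-ih}[B^{(i)}]_{t_0}^{\nu_0}\preceq\frac1{12k}\big(T_{s+t_0}\phi(A_0)-T_{t_0}\phi(A_s)\big)\preceq\frac1{12}A_{u_1}.
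$$

The last step uses $\phi(A_0)\preceq0$ and $-\phi(A_s)\preceq kA_s$. As $1/12<\epsilon_0$, this proves (A.3) for $j=0$.

*The inductive step.* Let $j\ge1$ and write $A=A_{u_j}$. Let $\Psi$ consist of the functions $L_{t_{j-1},J}B_{j-1}$ with $|J|\le\nu_{j-1}$, side by side. By (A.1) and (A.3),

$$
\Psi\Psi^T=A^{1/2}(\mathrm{Id}-E)A^{1/2}\qquad\text{with }0\preceq E\preceq\epsilon_{j-1}\mathrm{Id}.
$$

Define $B_j=A^{1/2}(\mathrm{Id}-E)^{-1/2}A^{-1/2}\Psi$. This is a factor of $A$, and

$$
(B_j-\Psi)(B_j-\Psi)^T=A^{1/2}\big(\mathrm{Id}-(\mathrm{Id}-E)^{1/2}\big)^2A^{1/2}\preceq\epsilon_{j-1}^2A. \tag{A.4}
$$

Next apply (A.2) to $B_{j-1}$ with $(t,t')=(t_{j-1},t_j)$. Put $\gamma=\xi_j/4$ and $\gamma'=\gamma t_j/t_{j-1}\le1/2$. Since $q(1-\gamma')+(1-q)(1+\gamma)\le1$, the variable $(1-\gamma')^{X_V}(1+\gamma)^{|V|-X_V}$ has mean at most 1. By Markov's inequality,

$$
\begin{aligned}
\log\Pr\{X_V\le\nu_{j-1},\ |V|-X_V>\nu_j\}
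&\le\nu_{j-1}(\gamma'+\gamma'^2)-\nu_j(\gamma-\gamma^2/2)\\
&\le\theta_{j-1}t_j\big(\gamma+2\gamma^2-(1+6\gamma)(\gamma-\gamma^2/2)\big)\\
&\le-2\theta_0t_j\gamma^2=-3\cdot2^j .
\end{aligned}
$$

Thus $[\Psi]_{t_j}^{\nu_j}\preceq\exp(-3\cdot2^j)A_{u_{j+1}}$. Together with (A.1) and (A.4), this gives

$$
[B_j]_{t_j}^{\nu_j}\preceq2[\Psi]_{t_j}^{\nu_j}+2[B_j-\Psi]_{t_j}^{\nu_j}\preceq2\big(e^{-3\cdot2^j}+\epsilon_{j-1}^2\big)A_{u_{j+1}}\preceq\epsilon_jA_{u_{j+1}}.
$$

The induction is complete.

*Passing to a polynomial.* Write $\nu=\nu_\ell$ and $u=u_{\ell+1}$, and recall that $t_\ell=s$. Now let $\Psi$ consist of the functions $L_{s,J}B_\ell$ with $|J|\le\nu$. By (A.3) and the definition of $A_0$,

$$
\|T_uQ-\Psi\Psi^T\|_2\le2\sqrt N\,e^{-k}. \tag{A.5}
$$

We have $\Psi=T_{s/2}\Psi'$, where $\Psi'$ consists of the functions $(1+e^{-s})^{|J|/2}L_{s/2,J}B_\ell$ with $|J|\le\nu$. By (A.1), $\Psi'\Psi'^T\preceq2^\nu\mathrm{Id}$. Hence $\|\Psi\|_4\le\|\Psi'\|_4\le(2^\nu N)^{1/2}$.

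We use the heat smoothing theorem of Mendel and Naor [20]; see also [8, Theorem 6]. It provides $c_1,C_1>0$, depending only on $s$, such that

$$
\|T_{s/2}f\|_{4/3}\le C_1e^{-c_1d}\|f\|_{4/3}
$$

for every Hilbert space-valued $f$ on $\{\pm1\}^m$ whose Fourier coefficients of degree at most $d$ vanish. These functions form the annihilator of the polynomials of degree at most $d$. By duality, some such polynomial $P$ satisfies $\|\Psi-P\|_4\le C_1e^{-c_1d}\|\Psi'\|_4$. Therefore

$$
\|\Psi\Psi^T-PP^T\|_2\le\|\Psi-P\|_4\big(2\|\Psi\|_4+\|\Psi-P\|_4\big)\le C_1(2+C_1)N2^\nu e^{-c_1d}. \tag{A.6}
$$

Choose $k$ to be the largest power of 2 with $24e^8k\le c_1d$. Then $\nu\le c_1d$, and both (A.5) and (A.6) are at most a constant times $Ne^{-c_0d}$ for some $c_0>0$. If there is no such $k$, then $d$ is bounded, and $P=0$ suffices once $C_0$ is enlarged.

Finally apply $T_{\tau-u}$. It is a contraction on $L_2$, and by (A.1) it maps $PP^T$ to a product of the same form and of no larger degree. □

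## REFERENCES

[1] T. Achterberg and T. Berthold, *Improving the feasibility pump*, Discrete Optim., 4 (2007), pp. 77–86.

[2] A. Anshu, N. P. Breuckmann, and C. Nirkhe, *NLTS Hamiltonians from good quantum codes*, in Proceedings of STOC, 2023; arXiv:2206.13228.

[3] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Appl. Math., 89 (1998), pp. 3–44.

[4] N. L. Boland, A. C. Eberhard, F. Engineer, and A. Tsoukalas, *A new approach to the feasibility pump in mixed integer programming*, SIAM J. Optim., 22 (2012), pp. 831–861.

[5] G. Cornuéjols and Y. Li, *On the rank of mixed 0,1 polyhedra*, Math. Program., 91 (2002), pp. 391–397.

[6] S. S. Dey, A. Iroume, M. Molinaro, and D. Salvagnin, *Improving the randomization step in feasibility pump*, SIAM J. Optim., 28 (2018), pp. 355–378.

[7] I. Dinur, Y. Filmus, P. Harsha, and M. Tulsiani, *Explicit SoS lower bounds from high-dimensional expanders*, in Proceedings of ITCS, 2021.

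[8] A. Eskenazis and P. Ivanisvili, *Polynomial inequalities on the Hamming cube*, Probab. Theory Related Fields, 178 (2020), pp. 235–287; arXiv:1902.02406.

[9] J. Feldman, M. J. Wainwright, and D. R. Karger, *Using linear programming to decode binary linear codes*, IEEE Trans. Inform. Theory, 51 (2005), pp. 954–972.

[10] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015), article 17.

[11] M. Fischetti, F. Glover, and A. Lodi, *The feasibility pump*, Math. Program., 104 (2005), pp. 91–104.

[12] M. Fischetti and D. Salvagnin, *Feasibility pump 2.0*, Math. Program. Comput., 1 (2009), pp. 201–222.

[13] B. Geißler, A. Morsi, L. Schewe, and M. Schmidt, *Penalty alternating direction methods for mixed-integer optimization: A new view on feasibility pumps*, SIAM J. Optim., 27 (2017), pp. 1611–1636.

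[14] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci., 259 (2001), pp. 613–622.

[15] M. Hopkins and T.-C. Lin, *Explicit lower bounds against Ω(n)-rounds of sum-of-squares*, in Proceedings of FOCS, 2022; arXiv:2204.11469.

[16] J. Justesen, *A class of constructive asymptotically good algebraic codes*, IEEE Trans. Inform. Theory, 18 (1972), pp. 652–656.

[17] P. K. Kothari and A. D. Lin, *Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs*, preprint, arXiv:2612.02300, 2026.

[18] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proceedings of STOC, 2015.

[19] A. Leverrier and G. Zémor, *Quantum Tanner codes*, in Proceedings of FOCS, 2022.

[20] M. Mendel and A. Naor, *Nonlinear spectral calculus and super-expanders*, Publ. Math. Inst. Hautes Études Sci., 119 (2014), pp. 1–95.

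[21] N. Pelleriti and S. Pokutta, *Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence*, preprint, arXiv:2612.35578, 2026.

[22] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, in Proceedings of FOCS, 2008.
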